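# Existence of Sensor Attacks That Make a Discrete Event System Opaque

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor attack can make a discrete event system opaque, even to a user who knows the attack model. We ask whether the existence of such an attack can be decided. We use the ALTER model with a regular non-secret language, and each attackable transition draws its attack strings from a given regular language. Suppose first that a given number $k$ bounds the number of strings per transition, while their lengths are unrestricted. We prove that an arbitrary secret can then be made strongly opaque if and only if each of its finite parts can, and that existence is decidable for regular and context-free secrets. Without the bound $k$, existence is undecidable, even for a regular secret and one attackable transition. The positive results rest on a compactness theorem for constraints on words. It also yields an algorithm deciding whether some substitution makes two regular expressions with word variables equivalent, or makes one included in the other. This extends the decidability of word equations to expressions with stars on both sides.

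**Keywords:** Discrete event systems, opacity, sensor attacks, word equations, compactness, decidability

## I. Introduction

A secret behavior of a discrete event system (DES) is strongly opaque if everything that a user observes of it can also be explained by a non-secret behavior [2]. Opacity therefore depends on the observation channel, and an attacker who controls the channel can change it. When the user is a diagnoser and the secret is a fault, creating opacity is exactly what the attacker wants.

Zheng, Liu, Shu, and Lin [1] study this effect in the ALTER model [3], which assigns a language of replacement strings to each attackable transition. They define $W$-$CA$-opacity for a user who knows these languages and $N$-$CA$-opacity for a user who does not. They verify both properties for a given attack model.

In this paper, the attack model is the unknown. We ask whether the attacker has a model that hides the secret *even after the user has learned it*. The difficulty is that the same unknown strings produce both the secret observations and their explanations.

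Opacity can also be created by insertion and edit functions, including publicly known ones [4], [5]. These functions depend on the history and are synthesized on finite game structures. An ALTER model must offer the same strings at every visit to a transition, which leads to equations on words instead.

If each transition has one attack string, the question asks for a substitution $h$ of words for variables such that
$$h(L_1)\subseteq h(L_2), \tag{1}$$
where $L_1,L_2$ are regular languages over letters and variables. Two cases are classical. If $L_2$ contains no variables, a finite monoid argument applies [6]. If both languages are finite, (1) is a disjunction of systems of word equations, decidable by Makanin [7] and Schulz [8]. Barceló, Libkin, and Reutter [9] allow variables under stars, but their containment problems quantify over the substitutions separately on each side. To our knowledge, the decidability of (1) has not been established. For unknown *languages*, inequalities are known to simulate computations [10], [11].

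We obtain three results, all for a regular non-secret language and regular restrictions on the attack strings.

1. With at most $k$ strings per transition, any secret that can be hidden up to every finite horizon can be hidden forever.
2. With $k$ given, existence is decidable for regular and context-free secrets. So is (1).
3. If the number of strings is not bounded in advance, existence is undecidable with a single attackable transition.

The first result differs from Ehrenfeucht's compactness theorem [12], [13]. Our systems need not be equivalent to any finite subsystem, so a new solution has to be constructed. For this we borrow two ideas: changing the exponents of periodic factors [16], [17], and Lipshitz's construction of solutions of divisibility conditions by Chinese remaindering [14].

Section II gives the background, and Section III states the problem. Section IV develops a decomposition of words. Section V decides finite systems of constraints, and Section VI proves compactness. Section VII returns to opacity, and Section VIII concludes.

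## II. Background

### A. Opacity under sensor attacks

Let $G=(Q,\Sigma,\delta,q_0)$ be a deterministic finite automaton with observable events $\Sigma_o$ and natural projection $P$. Let $\delta^a$ be its set of attackable transitions, all of which are observable. An *attack model* $\pi$ assigns a language $A_{tr}\subseteq\Sigma_o^*$ to each $tr\in\delta^a$.

For $s\in L(G)$, the set $\Phi^\pi(s)$ of possible observations is obtained as follows. Unobservable events are erased, and each occurrence of an attackable transition $tr$ is replaced independently by a string in $A_{tr}$.

Let $J\subseteq L(G)$ be the secret, and let $K=L_m(G,Q_K)$ be the language marked by $Q_K\subseteq Q$. Following [1], $J$ is *strongly $W$-$CA$-opaque* if
$$\Phi^\pi(J)\subseteq\Phi^\pi(K).$$

### B. Words and arithmetic

The positions of a word $w$ are $0,\dots,|w|$, and $w[c,c')$ is the factor between positions $c$ and $c'$. Two words are *prefix-comparable* if one is a prefix of the other. *Suffix-comparable* is defined likewise. We use Dickson's lemma and the following results.

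- **(F1)** [18] A word of length at least $p+p'$ with periods $p,p'$ has period $\gcd(p,p')$. Pairwise commuting words are powers of one primitive word. A primitive word has exactly one conjugate that is a Lyndon word. Lyndon words are *unbordered*: no nonempty proper prefix is a suffix.
- **(F2)** [18] If $|w|\ge2$ and $w$ has least period $p$, then $w$ has a *critical position* $\kappa$ with $0<\kappa<|w|$. This means that the shortest nonempty word that is suffix-comparable with $w[0,\kappa)$ and prefix-comparable with $w[\kappa,|w|)$ has length $p$.
- **(F3)** [7], [8] Solvability of finite systems of word equations with regular constraints is decidable.
- **(F4)** [12], [13] Every system of word equations in finitely many variables is equivalent to a finite subsystem.
- **(F5)** [14], [15] The existential theory of $\mathbb N$ with addition and divisibility is decidable.
- **(F6)** [19] In a finite graph, the edge-count vectors of the paths between two vertices form a computable semilinear set. Hence the weights of these paths form a finite union of sets $d+\sum_{y\in Y}\mathbb Ny$, where $d$ and each $y$ are fixed $\mathbb N$-linear combinations of the edge weights.

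## III. Attacks that create opacity

The capability of the attacker is described by a regular language $U_{tr}\subseteq\Sigma_o^*$ for each $tr\in\delta^a$.

**Definition 1.** An attack model is *admissible* if $\emptyset\ne A_{tr}\subseteq U_{tr}$ for all $tr$. It is *$k$-bounded* if, in addition, $|A_{tr}|\le k$ for all $tr$. It *hides* $J$ if it makes $J$ strongly $W$-$CA$-opaque. We write $J_{\le N}$ for the set of strings in $J$ of length at most $N$.

**Example 1.** Let $G$ have initial state $1$ with self-loops $b$ and $c$, a transition $d$ from $1$ to $2$, and a self-loop $a$ at $2$. All events are observable. State $1$ marks $K$ and state $2$ marks $J$. The transitions $b,c,d$ are attackable, with $U_{tr}=aaa^*$.

Replace $b,c,d$ by $a^n,a^{n+1},a^m$, respectively. Then
$$\Phi^\pi(J)=a^ma^*,\qquad \Phi^\pi(K)=\{a^i:i\in\mathbb Nn+\mathbb N(n+1)\}.$$
This model hides $J$ exactly when $m\ge n(n-1)$. For $N\ge1$, $n\ge N+2$, and $m=Nn$, it hides $J_{\le N}$ but not $J$. Thus opacity imposes nonlinear conditions, and no fixed horizon certifies all candidate attacks.

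**Remark 1.** For strong $N$-$CA$-opacity, the requirement is $\Phi^\pi(J)\subseteq P(K)$. Only the images of the attack strings in the syntactic monoid of $P(K)$ then matter, so a finite search suffices, as in [6]. We therefore concentrate on the informed user.

We treat the unknown strings as variables. Let $\Gamma$ be a finite alphabet, $X$ a finite set of variables, and $T=\Gamma\cup X$. A *substitution* is a morphism $h:T^*\to\Gamma^*$ that fixes $\Gamma$.

**Definition 2.** Let $\mathcal A$ be a finite nondeterministic automaton with labels in $T\cup\{\varepsilon\}$. A *constraint* is a triple $(q,u,q')$, where $q,q'$ are states and $u\in T^*$. A substitution $h$ satisfies it if some path from $q$ to $q'$ has a label $v$ with $h(v)=h(u)$.

Finitely many automata are handled by taking their disjoint union.

## IV. Decomposition of words

A *marker* is a triple $(\lambda,\rho,\mu)$ of nonempty words with two properties:

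- $\lambda$ is a suffix of $\rho$, and $\mu$ is a prefix of $\rho$;
- no nonempty word shorter than $\rho$ is both suffix-comparable with $\lambda$ and prefix-comparable with $\mu$.

A position $c$ of $w$ is a *seam* if $w[0,c)$ ends with $\lambda$ and $w[c,|w|)$ begins with $\mu$. It is a *near-seam* if it is not a seam, but these two factors are suffix-comparable with $\lambda$ and prefix-comparable with $\mu$, respectively.

By the second property, any two seams or near-seams are at least $|\rho|$ apart. Hence $w$ has at most two near-seams, one close to each end, and neither lies between two seams.

A *core* is a maximal interval $[c,c+e|\rho|]$ that spells $\rho^e$ and in which $c,c+|\rho|,\dots,c+e|\rho|$ are seams. Its *exponent* $e$ may be zero. The cores of $w$ are disjoint and avoid the ends of $w$.

**Lemma 1.**

1. Every word $w$ with $|w|\ge2$ has exactly one core for some marker.
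2. If $\rho$ is a Lyndon word, then $(\rho,\rho,\rho)$ is a marker. Call its cores *$\rho$-cores*, or *Lyndon cores*. Any two Lyndon cores of a word are disjoint or nested.

*Proof.* 1) Take $\kappa$ from (F2), and let $\rho$ be the shortest word described there. Let $\lambda$ be the shorter of $\rho$ and $w[0,\kappa)$, and $\mu$ the shorter of $\rho$ and $w[\kappa,|w|)$. This is a marker.

The word $w$ has period $|\rho|$, and $|\lambda\mu|\ge|\rho|$. So $w$ agrees with the two-sided repetition of $\rho$ aligned at $\kappa$. All positions congruent to $\kappa$ modulo $|\rho|$ are therefore seams or near-seams, which leaves no room for others. The seams among them are consecutive and include $\kappa$.

2) The triple is a marker because $\rho$ is unbordered. Let $\rho'\ne\rho$ be a Lyndon word with $|\rho'|\le|\rho|$. Every position in a $\rho'$-core is the center of the square of a conjugate of $\rho'$. At a seam for $\rho$, this conjugate would be both a prefix and a suffix of $\rho$, contrary to (F1). So a $\rho'$-core contains no end of a $\rho$-core. ∎

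Suppose that some cores of a word are *selected*, including the first and the last. The *cuts* of the word are then its ends, its near-seams, and the ends of its selected cores.

**Lemma 2.** Let $W=w_1\cdots w_n$, with cores selected in each $w_i$. Every unselected core of a factor is a core of $W$. Every other core of $W$ begins and ends at cuts of the factors, and cuts divide it into selected cores and single copies of $\rho$.

*Proof.* Between the first and last seams of $w_i$, the seams of $W$ and of $w_i$ coincide. An unselected core has a further seam of $w_i$ on each side, so it cannot grow in $W$.

Every seam of $W$ is a seam or near-seam of a factor. Thus each seam of any other core of $W$ is a cut or lies in a selected core. In the latter case, the selected core is contained in that core of $W$. ∎

Now fix a marker and a substitution $h$, and select only the first and last cores of each $h(t)$, $t\in T$. The cuts divide $h(t)$ into at most seven *pieces*:

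- the *core pieces* are the selected cores, which we keep even if they are empty;
- the *middle piece*, if there is one, lies between two distinct selected cores;
- all other pieces are *plain*.

A letter or an empty value is a single plain piece. We regard pieces as symbols, write $\hat t$ for the string of pieces of $t$, and extend this notation to words. The automaton $\hat{\mathcal A}$ is obtained by replacing each $t$-transition of $\mathcal A$ with a chain labeled $\hat t$. A *plain path* uses only plain pieces and $\varepsilon$.

The *blocks* of a word are its cores and the *gaps* before, between, and after them. Lemma 2 gives the following description.

> **(D)** In a product $h(t_1\cdots t_n)$, each middle piece is a sequence of whole blocks that does not depend on the context. Each remaining gap is a product of plain pieces. Each remaining core is a product of core pieces and of strings of plain pieces that spell $\rho$.

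Finally, define a weighted graph $H$ on the states of $\hat{\mathcal A}$. A transition labeled by a core piece of exponent $e$ gives an edge of weight $e$. Two states joined by a plain path that spells $\rho$ give an edge of weight $1$. By (D), a path of $\hat{\mathcal A}$ crosses a core of exponent $\ell$ either inside a middle piece or along a path of $H$ of weight $\ell$.

## V. Solvability of finite systems

**Theorem 1.** It is decidable whether a finite system of constraints and word equations has a solution.

*Proof.* We use induction on the *rank*, which is the number of variables that label transitions of $\mathcal A$. The alphabet is part of the input. Rank zero is (F3).

Let the variable $x$ label a transition. Solutions with $|h(x)|\le1$ are found by substituting each possible value, which lowers the rank. For the other solutions, we use the following finite descriptions.

*Schemes.* A scheme consists of three items.

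1. Strings $\hat t$ of at most seven pieces with specified kinds, each string having at most one middle piece. A letter has a single plain piece. The string $\hat x$ has a core piece and no middle piece.
2. An alphabet $\Delta$ of *gap letters* and *core letters*. For each $b\in\Delta\cup\{\rho\}$, a set $R_b$ of pairs of states of $\hat{\mathcal A}$. Here $\rho$ is a formal symbol.
3. For each word $u$ occurring in a constraint or as a side of an equation, a division of $\hat u$ into middle pieces and groups labeled by $\Delta$. A group with a gap label consists of plain pieces. A group with a core label is subdivided into core pieces and groups of plain pieces labeled $\rho$.

Let $\bar u$ be the resulting word over $\Delta$ and the middle pieces. A scheme determines three independent systems.

- The *block system* has alphabet $\Delta$, and its variables are the middle pieces. It consists of the original equations and constraints with each $u$ replaced by $\bar u$. Its automaton has the middle-piece transitions of $\hat{\mathcal A}$ and a $b$-transition for each pair in $R_b$, $b\in\Delta$.
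- The *gap system* has alphabet $\Gamma$, and its variables are the plain pieces, the gap letters, and $\rho$. The piece of each letter must equal that letter. Each group labeled by a gap letter or by $\rho$ must equal its label. If $b$ is a gap letter or $\rho$, each pair in $R_b$ must be joined by a plain path that spells $b$.
- The *exponent system* has an unknown exponent in $\mathbb N$ for each core piece and core letter. Each core group must have the exponent of its label, with $\rho$ counted as $1$. For a core letter $b$, each pair in $R_b$ must be joined in $H$ by a path whose weight is the exponent of $b$. Here $H$ is built from the unknown exponents and from edges of weight $1$ given by $R_\rho$.

*The three systems are decidable.* The block system has lower rank because $\hat x$ has no middle piece. The exponent system is decidable by (F5) and (F6).

For the gap system, restrict $\mathcal A$ to $\varepsilon$ and the labels $t$ whose pieces are all plain, and add the equations $t=\hat t$ for these labels. This removes $x$. A plain path either stays within one chain, or consists of a fixed part of a chain, a path of the restricted automaton, and another fixed part of a chain. Name the value of the central part by a fresh variable. The gap system then becomes a finite disjunction of systems of lower rank.

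*Solutions of the three systems give a solution.* Evaluate plain pieces and gap letters by the gap system. Evaluate core pieces and core letters as the prescribed powers of the value of $\rho$. Evaluate middle pieces by expanding their values in $\Delta^*$, and let $h(t)$ be the value of $\hat t$.

Then $h(u)$ is the expansion of the value of $\bar u$, so the equations hold. Each $b$-transition expands to a path of $\hat{\mathcal A}$ that spells the value of $b$, so the constraints hold.

*A solution with $|h(x)|\ge2$ gives a scheme of computably bounded size.* Choose a marker for $h(x)$ by Lemma 1, and take the pieces and groups from (D). Regard a block as a pair consisting of its kind and its value. For each block $b$, and for $b=\rho$, let $R_b$ contain all pairs that meet the path requirement under $h$.

Put into $\Delta$ the blocks that label groups, together with one block for each combination of kind and $R_b$ that occurs. There are at most $2|\hat u|+1$ groups labeled by $\Delta$ in $\hat u$, so the scheme has computably bounded size. Its gap and exponent systems are solved by $h$.

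Map all blocks to $\Delta$, fixing $\Delta$ and preserving the kind and $R_b$. Assign to each middle piece the image of its block sequence. Then $\bar u$ evaluates to the image of the block sequence of $h(u)$. So the equations of the block system hold, and (D) gives its constraints.

It thus suffices to test finitely many schemes. ∎

## VI. Compactness of infinite systems

Fix a nonprincipal ultrafilter on $\mathbb N$ and take ultrapowers [20]. *Internal* numbers, words, paths, functions, and substitutions are sequences of ordinary ones modulo this ultrafilter. We write ${}^*\mathbb N$ and ${}^*\mathbb Z$ for the internal numbers, and call ordinary numbers *finite*.

By Łoś's theorem, (F1), (F2), (F6), and Section IV apply to internal words and weights. By saturation, countably many internal conditions hold simultaneously if every finite subfamily does. Automata, equations, and constraints remain ordinary objects. The path that witnesses a constraint for an internal substitution may have infinite length.

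### A. Making exponents finite

**Lemma 3.** Let $E\subseteq{}^*\mathbb N$ be a finitely generated additive monoid containing $1$. Let finitely many pairs $(d,Y)$ be given, with $d\in E$ and $Y\subseteq E$ finite. There is an additive map $\psi:E\to\mathbb N$ with $\psi(1)=1$ such that, for every pair and every $\ell\in E$,
$$\ell\in d+\sum_{y\in Y}{}^*\mathbb N\,y\quad\Longrightarrow\quad\psi(\ell)\in\psi(d)+\sum_{y\in Y}\mathbb N\,\psi(y). \tag{2}$$

*Proof.* We may assume that $0\notin Y\ne\emptyset$. Let $e=(e_1,\dots,e_n)$ list positive generators of $E$.

For each pair and each nonempty $I\subseteq Y$, the group $Z_I=(E-E)\cap\sum_{y\in I}{}^*\mathbb Zy$ is finitely generated. Write each of its generators as a sum of terms $zy$ with $y\in I$. Let $D$ be the finite set of pairs $(y,zy)$ with $zy\ne0$ that arise. Let $\Lambda$ be the group generated by $E$ and these terms.

Two nonzero elements of $\Lambda$ have the same *level* if each is bounded in absolute value by a finite multiple of the other. As $\Lambda$ has finite rank, there are finitely many levels. They give a chain of subgroups $\mathbb Z=\Lambda_0\subset\dots\subset\Lambda_m=\Lambda$, where $\Lambda_j$ consists of $0$ and the elements of level at most $j$.

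Each $\Lambda_j/\Lambda_{j-1}$ is a free abelian group with an archimedean order, so it embeds in the ordered group $\mathbb R$. Lift a basis of it to $B_j\subseteq\Lambda_j$. For $f$ of level $j$, let the *leading vector* $\bar f\in\mathbb Z^{B_j}$ give its coordinates in the quotient. The embedding provides a real vector $\omega_j$ with $\bar f\cdot\omega_j>0$ for all positive $f$ of level $j$.

**Claim.** Starting from the identity on $\Lambda_0$, a homomorphism $\psi:\Lambda\to\mathbb Z$ can be built level by level so that:

- (i) $\psi(y)$ divides $\psi(f)$ for all $(y,f)\in D$;
- (ii) at each stage $j\ge1$, $\psi$ exceeds any prescribed bound on any prescribed finite set of positive elements of level $j$. The set and the bound may depend on earlier stages.

*The claim implies the lemma.* Use (ii) to make every $\psi(e_i)$ positive. Consider a pair $(d,Y)$ at the end of the stage that fixes $\gamma=\psi(\min Y)>0$. Let $\Omega$ be the set of $k\in\mathbb N^n$ for which $k\cdot e$ satisfies the premise of (2). Dickson's lemma, applied in each residue class modulo $\gamma$, gives a finite $\Omega_0\subseteq\Omega$ with $\Omega\subseteq\Omega_0+\gamma\mathbb N^n$. The right side of (2) is closed under adding $\gamma$, so it suffices to treat $k\in\Omega_0$.

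For such $k$, write $k\cdot e-d=\sum_y z_yy$ with $z_y\in{}^*\mathbb N$. Let $I$ be the set of $y$ with $z_y$ infinite. If $I=\emptyset$, additivity gives (2). Otherwise, $r=\sum_{y\in I}z_yy$ lies in $Z_I$ and has higher level than every $y\in I$. In particular, its stage is still to come. At that stage, prescribe
$$\psi(r)\ge\max_{y\in I}\psi(y)^2.$$
By (i), $\psi(r)$ is a multiple of the greatest common divisor of the $\psi(y)$, $y\in I$. Every such multiple of this size is a nonnegative integer combination of them. This proves (2).

*Proof of the claim.* Let $F$ contain $1$ and the entries of the pairs in $D$. Working downward from the top level, enlarge $F$ as follows. Suppose that $f_1,\dots,f_s\in F$ have the same level $j\ge1$, and that their leading vectors are minimally dependent, with primitive integer relation $\sum a_i\bar f_i=0$. Then add $\sum a_if_i$ to $F$ unless it is zero. Added elements have lower level, so $F$ stays finite. Put $F_j=F\cap\Lambda_j$.

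Choose $p_0>4|F|^2$ exceeding the absolute values of all elements of $F_0$ and of all minors formed from leading vectors of elements of $F$ of equal level. Modulo a prime $p>p_0$, independent leading vectors stay independent, and the coefficients $a_i$ above are units.

By Łoś's theorem, applied to a basis of $\Lambda$, some homomorphism $\psi^\circ:\Lambda\to\mathbb Z$ fixes $1$, satisfies (i), and vanishes nowhere on $F$.

Write $f\preceq f'$ if $f$ divides $af'$ in ${}^*\mathbb Z$ for some finite $a\ne0$. This relation is transitive. Let $\nu_p$ denote the $p$-adic valuation. After stage $j$, we require that $\psi$ vanish nowhere on $F_j$ and that:

- (a) for each prime $p\le p_0$, $\psi$ agrees with $\psi^\circ$ on $\Lambda_j$ modulo a fixed power of $p$ that divides no element of $\psi^\circ(F)$;
- (b) for each prime $p>p_0$ dividing some element of $\psi(F_j)$, there are $f_p\in F_j$ and $n_p\ge1$ such that, for all $f\in F_j$, $\nu_p(\psi(f))$ is $n_p$ if $f_p\preceq f$ and is $0$ otherwise.

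These conditions hold for $j=0$. For $j=m$, they give (i) by comparing valuations.

At stage $j\ge1$, we choose the vector $\xi\in\mathbb Z^{B_j}$ of values of $\psi$ on $B_j$. Condition (a) is a congruence on $\xi$. Call a prime $p>p_0$ *old* if it divides an element of $\psi(F_{j-1})$, and *new* otherwise. There are finitely many old primes.

*Old primes.* Let $S$ be the set of $f\in F$ of level $j$ with $f_p\preceq f$. Choose $f_1,\dots,f_s\in S$ whose leading vectors form a basis of the span $V$ of all leading vectors from $S$.

Choose $\xi$ modulo $p$ so that all $\psi(f_i)$ vanish, while $\psi(f)$ does not vanish for any $f\in F$ of level $j$ with $\bar f\notin V$. This is possible because each such $f$ excludes a fraction $1/p$ of the solutions. By independence, for any $\eta\in\mathbb Z^s$ we can lift $\xi$ so that
$$\psi(f_i)\equiv p^{n_p}\eta_i\pmod{p^{n_p+1}}.$$

Now let $f\in F$ have level $j$ and $\bar f\in V$. Then $af=\sum a_if_i+f'$, where $f'\in F_{j-1}\cup\{0\}$, and $a$ and some $a_i$ are units modulo $p$.

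- If $f\notin S$, then $f_p\not\preceq f'$. So $p$ divides neither $\psi(f')$ nor $\psi(f)$.
- If $f\in S$, then $p^{n_p}$ divides $\psi(f')$. So $\psi(f)/p^{n_p}$ is a nonconstant affine function of $\eta$ modulo $p$.

As $p>|F|$, we can choose $\eta$ so that none of these functions vanishes. This secures (b) for $p$.

*New primes.* The congruences imposed so far are met on a class $\xi_0+M\mathbb Z^{b}$, where $b=|B_j|$ and no new prime divides $M$. Let $\xi$ range over the grid
$$\xi_0+M\big(\lfloor NL\omega_j\rfloor+\{0,\dots,N-1\}^b\big).$$
For a large fixed $L$ and all large $N$, every grid point satisfies (ii). All values $\psi(f)$, $f\in F_j$, are $O(N)$, and only $O(N^{b-1})$ points make one of them zero.

Consider two elements of $F$ of level $j$ with independent leading vectors. A new prime $p$ divides both values at no more than $N^{b-2}(N/p+1)^2$ points. Summing over all such pairs and over $p_0<p\le O(N)$ gives at most
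$$2|F|^2N^b/p_0+O(N^{b-1})$$
points. Hence, for large $N$, some point has no zero value and no such common new prime factor. Choose it.

Suppose that a new prime $p$ divides $\psi(f)$ and $\psi(f')$, with $f,f'\in F_j$. Both elements have level $j$, and their leading vectors are proportional. The combination that cancels these vectors lies in $F_{j-1}\cup\{0\}$ and has value divisible by $p$, so it is zero. Thus $f\preceq f'$.

Conversely, if $f\preceq f'\in F_j$, then $f'$ is an ordinary rational multiple of $f$, since $f$ has level $j$. The ratio is a unit modulo $p$, so the valuations agree. Hence (b) holds with $f_p=f$. ∎

**Lemma 4.** Fix an automaton $\mathcal A$, an internal substitution $g$, and a primitive internal word $\zeta$. There is an internal substitution $g'$ such that:

1. $g'$ satisfies every equation and every constraint that $g$ satisfies;
2. if $g(t)$ is a power of $\zeta$, then $g'(t)$ is a finite power of $\zeta$.

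*Proof.* Let $\rho$ be the Lyndon conjugate of $\zeta$, and form the pieces and the graph $H$ for $\rho$-cores. The *type* of $\ell\in{}^*\mathbb N$ is the set of pairs of states joined in $H$ by an internal path of weight $\ell$. Choose a representative of each type that occurs.

Let $E$ be generated by $1$, these representatives, and the exponents of the core pieces. Apply Lemma 3 to the pairs $(d,Y)$ that (F6) gives for $H$. Let $H^\psi$ be $H$ with $\psi$ applied to its weights.

We claim that some internal function $\theta:{}^*\mathbb N\to{}^*\mathbb N$ extends $\psi$ and has the following property.

> $(*)$ States joined in $H$ by a path of weight $\ell$ are joined in $H^\psi$ by a path of weight $\theta(\ell)$.

For a finite $E_0\subseteq E$, use $\psi$ on $E_0$, and send every other number to the $\psi$-value of the representative of its type. This function is internal and satisfies $(*)$ by (2). Since $E$ is countable, saturation gives $\theta$.

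Let $\Theta(W)$ be $W$ with each core exponent $\ell$ changed to $\theta(\ell)$, and put $g'(t)=\Theta(g(t))$. Letters and plain pieces are unchanged. For every ordinary word $u$,
$$g'(u)=\Theta(g(u)). \tag{3}$$
Indeed, cores inside middle pieces are changed by $\theta$ on both sides. By (D), each other core is a finite product of core pieces and copies of $\rho$, and $\theta$ is additive on $E$. By (3), equations are preserved.

Suppose that an internal path of $\hat{\mathcal A}$ witnesses $(q,u,q')$ under $g$. Wherever it crosses a core of exponent $\ell$ outside a middle piece, use $(*)$ to replace the crossing by one that spells $\rho^{\theta(\ell)}$ under $g'$. The new path spells $\Theta(g(u))=g'(u)$. So constraints are preserved.

Finally, if $g(t)=\zeta^e$ has no core, then $e\le2$. Otherwise it has one core, whose exponent $\ell\in E$ satisfies $e-\ell\le3$. In that case $g'(t)=\zeta^{e-\ell+\psi(\ell)}$. ∎

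### B. Exposed positions

Let $g$ be an internal substitution with nonempty values. A *covering* of an internal word $w$ is an occurrence of $w$ in a finite product $g(t_1)\cdots g(t_n)$. A position of $w$ is *exposed* if it falls on an end of a factor $g(t_i)$ in some covering.

**Lemma 5.** There are finitely many Lyndon cores of $w$ that together contain all but finitely many exposed positions.

*Proof.* By Lemma 1, the maximal Lyndon cores are disjoint. So it suffices to show that every infinite set $C$ of exposed positions has two members in a common Lyndon core. We use the following fact.

> $(\dagger)$ Only finitely many ordinary words $v$ have a given value of $|g(v)|$.

It follows from Dickson's lemma, because the letter-count vectors of such words form an antichain.

Let $p$ be the least period of $w$. The positions at distance at least $2p$ from both ends lie in a single Lyndon core. So, if $|w|>2p$, we may assume that infinitely many members of $C$ lie in the prefix or in the suffix of length $2p$. By (F1), this factor also has least period $p$. Its cores lie in cores of $w$, so we may replace $w$ by it. Thus assume that $|w|\le2p$.

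Fix a critical position $\kappa$ and, for each $c\in C$, a covering that exposes $c$. Each covering has a factor that contains $\kappa$ and has an end within $w$. If two placements of the same $g(t)$ contain $\kappa$ and differ by a shift $d>0$, they give a word of length $d$ that is comparable with both sides of $\kappa$. So $d\ge p$ by (F2), and there are only finitely many such placements.

Therefore infinitely many of the coverings share a factor end $f$ within $w$. By symmetry, assume that they expose distinct positions $c_1,c_2,\ldots>f$. The $i$th covering gives
$$w[f,|w|)=g(v_i)\beta_i,\qquad c_i\le b_i:=|w|-|\beta_i|,$$
where $v_i$ is ordinary and $\beta_i$ is a prefix of some $g(t)$.

There are infinitely many distinct $v_i$. Pass to a subsequence in which this $t$ is fixed and each letter count of $v_i$ is constant or strictly increasing, with at least one increasing. Put $d=b_2-b_1>0$. For all $i$ and all finite $N$, we have $b_j-b_i\ge Nd$ for large $j$. Hence $|\beta_i|\ge Nd$.

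The word $\beta_2$ is both a prefix and a suffix of $\beta_1$, so $\beta_1$ has period $d$. Thus, for some Lyndon word $\rho$ with $|\rho|\le d$, a $\rho$-core $[\alpha,\alpha']$ of $w$ contains $[b_1+2d,|w|-2d]$. Moreover, $w[\alpha,|w|)$ is a prefix of a power of $\rho$. Every $c_i$ is at most $\alpha'$, so we are done unless $c_i<\alpha<b_i$ for all large $i$.

In that case, the $i$th covering has a factor $[s_i,s_i')$ with $c_i\le s_i\le\alpha<s_i'\le b_i$. By $(\dagger)$, each value of $s_i$ occurs only finitely often. So some $g(t)$ has three different placements of this form.

Two such placements with shift $d'$ give $w[\alpha-d',\alpha)=w[\alpha,\alpha+d')$. This word is a prefix of a power of $\rho$ and is suffix-comparable with $\rho$. Since $\rho$ is unbordered, $|\rho|$ divides $d'$. The outer two placements therefore have $d'\ge2|\rho|$, and $w[0,\alpha)$ ends with $\rho\rho$. The core then extends to the left of $\alpha$, a contradiction. ∎

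### C. The compactness theorem

**Theorem 2.** An arbitrary set of constraints over a fixed finite automaton and a finite set of variables has a solution if and only if each of its finite subsets has one.

*Proof.* Necessity is clear. For sufficiency, enumerate the constraints and let $h_N$ solve the first $N$. The internal substitution $g=(h_N)$ satisfies all of them. Replace the variables with empty value by $\varepsilon$.

*Step 1: Refinement.* Apply Lemma 5 to every $g(t)$. This gives a finite family $\mathcal C$ of cores, belonging to a finite set $\Pi$ of Lyndon words. For each $\rho\in\Pi$, select the first and last $\rho$-cores of each $g(t)$, as well as its $\rho$-cores in $\mathcal C$.

The *joints* of $g(t)$ are its ends, its cuts for all $\rho\in\Pi$, and its exposed positions outside the cores in $\mathcal C$. There are finitely many joints.

For joints $c<c'$, add a variable $t_{c,c'}$ with value $g(t)[c,c')$. For each $\rho\in\Pi$, add a variable with value $\rho$. Let $Y_\rho$ be the set of new variables whose values are powers of $\rho$.

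Form $\mathcal A'$ by replacing each $t$-transition with the chain of the $t_{c,c'}$ for consecutive joints. Let $\mathcal B_\rho$ have a copy of the states of $\mathcal A'$, with a transition from $q$ to $q'$ labeled $y\in Y_\rho$ whenever $g$ satisfies $(q,y,q')$ in $\mathcal A'$. Consider these conditions, in each case only those that $g$ satisfies:

- (a) all equations;
- (b) the finitely many constraints $(q,y,q')$ in $\mathcal A'$, where $y$ is a new variable;
- (c) all constraints $(q,u,q')$ in $\mathcal B_\rho$, where $\rho\in\Pi$ and $u\in Y_\rho^*$.

*Step 2: Every ordinary solution $h$ of (a)–(c) solves the original system.* Take an original constraint $(q,u,q')$ and an internal path witnessing it, with label $v$. If $u=\varepsilon$, the path uses only $\varepsilon$-transitions and there is nothing to prove. Otherwise, $W=g(u)=g(v)$ has two factorizations, and the one given by $u$ is finite.

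Let $b$ be an end of a $u$-factor that is not a joint of a $v$-factor. It is exposed in the $v$-factor containing it, so it lies in a core from $\mathcal C$. Let $I_b$ be the core of $W$, for the same $\rho$, that contains this core.

Since $I_b$ contains a selected core of a $v$-factor, it is not an unselected core of a $v$-factor. Since it contains $b$, it is not a core of a $u$-factor. By Lemma 2, its ends are joints in both factorizations, and in both of them joints divide it into values of variables in $Y_\rho$.

The maximal intervals among the $I_b$ are disjoint by Lemma 1. Cut $W$ at their ends and at all ends of $u$-factors outside them. These finitely many positions are joints in both factorizations. The path for $v$, read in $\mathcal A'$, visits states $q=r_0,\dots,r_n=q'$ at these positions.

Each resulting segment either lies between two joints of one $u$-factor or is a maximal $I_b$. In the first case it is the value of a new variable $u_i$, and $(r_{i-1},u_i,r_i)$ belongs to (b). In the second case it is the value of an ordinary word $u_i\in Y_\rho^*$, and $(r_{i-1},u_i,r_i)$ belongs to (c).

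By (b) and (c), some path of $\mathcal A'$ from $q$ to $q'$ spells $h(u_1\cdots u_n)$ under $h$. By (a), this word is $h(u)$, and each chain replacing a $t$-transition spells $h(t)$. So $h$ satisfies $(q,u,q')$.

*Step 3: Conditions (a)–(c) have an ordinary solution.* Treat the words $\rho\in\Pi$ one at a time, updating $g$ by Lemma 4 for the disjoint union of $\mathcal A'$ and all $\mathcal B_\rho$. When $\rho$ is treated, the current values of $Y_\rho$ still commute, because equations are preserved. They are therefore powers of one primitive word $\zeta$, and Lemma 4 makes them finite powers of $\zeta$.

Each constraint in (c) for this $\rho$ now says that a finite graph with finite weights has a path of a given finite weight. By Łoś's theorem, it has an ordinary witness, with some label $v$. The constraint then follows from the equation $u=v$, which later updates preserve.

At the end, we have an internal substitution that satisfies (b) and whose equations imply (a) and (c). By (F4), these equations are equivalent to finitely many of them. By Łoś's theorem, an ordinary substitution satisfies these finitely many equations together with (b). ∎

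**Corollary 1.** Let $L_1\subseteq T^*$ be context-free, let $L_2\subseteq T^*$ be regular, and give each variable a regular domain. It is decidable whether some substitution within the domains satisfies $h(L_1)\subseteq h(L_2)$. If $L_1$ is regular, the same holds for $h(L_1)=h(L_2)$.

*Proof.* Take an automaton for $L_2$ with one initial state $q$ and one final state $q'$. The inclusion is the system $\{(q,u,q'):u\in L_1\}$, and each domain adds one constraint.

Run two searches in parallel. The first enumerates substitutions and tests the domains and the inclusion of a context-free language in a regular one. The second enumerates finite subsystems and uses Theorem 1 to look for an unsolvable one. By Theorem 2, one of the searches terminates. For equality, use the constraints of both inclusions. ∎

## VII. Deciding the existence of attacks

### A. Attacks with a bounded number of strings

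**Theorem 3.** Consider a DES $G$, the language $K=L_m(G,Q_K)$, regular languages $U_{tr}$, and an integer $k\ge1$.

1. For every $J\subseteq L(G)$, some $k$-bounded model hides $J$ if and only if, for each $N$, some $k$-bounded model hides $J_{\le N}$.
2. If $J$ is given by a finite automaton or a context-free grammar, it is decidable whether some $k$-bounded model hides $J$. If one exists, it can be computed.

*Proof.* For each $tr\in\delta^a$, introduce variables $x_{tr,1},\dots,x_{tr,k}$ with domain $U_{tr}$. In the runs of $G$, erase the unobservable events and replace each occurrence of $tr$ by any of its variables. This finite-state transduction maps $J$ and $K$ to languages $L_1$ and $L_2$. The language $L_2$ is regular, and $L_1$ is context-free if $J$ is.

The $k$-bounded models are exactly those of the form $A_{tr}=\{h(x_{tr,1}),\dots,h(x_{tr,k})\}$ with $h$ within the domains. Such a model hides $J$ exactly when $h(L_1)\subseteq h(L_2)$.

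Every finite subset of $L_1$ comes from some $J_{\le N}$, so Theorem 2 gives 1). Corollary 1 and its proof give 2). ∎

In an ALTER model, each unknown belongs to a single transition. The next result shows that this does not make the problem easier.

**Proposition 1.** For regular $L_1,L_2$, problem (1) reduces to the existence of a $1$-bounded model that hides a regular secret.

*Proof.* Any nondeterministic automaton can be made a deterministic DES by inserting fresh unobservable events, so we describe a nondeterministic one.

Join automata for $L_1$ and $L_2$ at a new initial state, and let their final states mark $J$ and $K$, respectively. Replace the $i$th variable transition by an attackable transition from $p_i$ to $p_i'$ with capability $\Gamma^*$. Arrange that no other transition enters $p_i'$. Let $w_i$ be its attack string.

Add a branch from the initial state that reads $\#\Gamma^*$ and then enters any $p_i$. For each ordered pair $i,j$ of transitions of the same variable, add a fresh event $m_{ij}$. It leads from $p_i'$ to a terminal state marking $J$, and from $p_j'$ to a terminal state marking $K$. Finally, add an unattacked branch that puts into $K$ all observations containing $\#$ or some $m_{ij}$, but not both kinds of symbol.

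On observations with both kinds of symbol, opacity says that $\#\Gamma^*w_im_{ij}\subseteq\#\Gamma^*w_jm_{ij}$. That is, $w_j$ is a suffix of $w_i$. By symmetry, $w_i=w_j$, so the attack strings define a substitution $h$. On observations with neither kind of symbol, opacity is (1). ∎

### B. Attacks with an unbounded number of strings

We now let a language inequality force closure under the steps of a computation, in the spirit of [10], [11].

**Theorem 4.** It is undecidable whether some admissible model hides $J$, even if $J$ and $K$ are marked by states of $G$ and there is only one attackable transition. This holds whether attack languages must be finite, must be regular, or are arbitrary.

*Proof.* A 2-tag system rewrites a word $aa'w$ to $wv_a$, where $v_a$ is the production of the letter $a$. From a Turing machine and an input, Cocke and Minsky [21] construct such a system with nonempty productions, together with an initial word. There are two letters, *yes* and *no*, without productions. The computation reaches a word beginning with *yes* if the machine accepts, and one beginning with *no* if it rejects. We may assume that it makes at least one step.

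Let $\Delta$ consist of the letters of this system, each annotated with a residue modulo $3$. Let $U$ be the regular set of nonempty words over $\Delta$ that do not begin with *no* and whose last annotation is their length modulo $3$. Annotate the initial word to obtain $w_0\in U$.

Let $w\in U$ have length at least $2$ and begin with a letter $a$ that has a production. Let $v(w)$ be $v_a$ with all letters annotated by $|w|+|v_a|-2$. Let $\mathrm{next}(w)$ be $wv(w)$ without its first two letters. Put $s(w)=wv(w)\#_a$, where the $\#_a$ are fresh events. The set $S$ of all words $s(w)$ is regular.

Put $B=\{\varepsilon\}\cup\Delta^2$. The system first reads a word of $B$ and then takes its only attackable transition, which has capability $U$. With unattacked continuations and unattacked branches from the initial state, we obtain, for an attack language $A$,
$$
\begin{aligned}
\Phi^\pi(J)&=\{s(w_0)\}\ \cup\ \bigcup_a B\,A\,\Delta^{|v_a|}\#_a,\\
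\Phi^\pi(K)&=S^c\ \cup\ \bigcup_a B\,A\,\#_a .
\end{aligned}
$$
Here $S^c$ is the complement of $S$ among words over $\Delta$ and the events $\#_a$.

Only observations in $S$ can violate opacity. By the annotations, those in $\Phi^\pi(J)$ are exactly the words $s(w)$ with $w\in A\cup\{w_0\}$. Also by the annotations, $s(w)\in\Phi^\pi(K)$ exactly when $\mathrm{next}(w)\in A$. So $A$ hides $J$ if and only if it contains $\mathrm{next}(w_0)$ and is closed under $\mathrm{next}$ wherever that map is defined.

If the machine accepts, its finite computation gives such an $A$. If it rejects, the computation leaves $U$, and no admissible $A$ works. Accepting and rejecting instances are recursively inseparable, which proves all three cases. ∎

**Remark 2.** Theorems 3 and 4 imply that, on instances that some finite attack hides, the least number of strings needed has no computable bound. The algorithm of Theorem 3 terminates by compactness, and we obtain no complexity bound for it.

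## VIII. Conclusion

We studied whether some ALTER attack can make a secret strongly opaque to a user who knows the attack, for a regular non-secret language and regular attack capabilities. (1) With a given bound on the number of attack strings, hiding every finite part of a secret is equivalent to hiding all of it. (2) With such a bound, existence is decidable for regular and context-free secrets. (3) Without it, existence is undecidable for one attackable transition. (4) The same method decides whether some substitution of words makes two regular expressions with variables equivalent, or one included in the other.

The complexity of the bounded problem and the length of its shortest attack strings remain to be determined.

## References

[1] S. Zheng, Y. Liu, S. Shu, and F. Lin, "Opacity of discrete event systems under sensor attacks," arXiv:2611.13053, 2026.

[2] F. Lin, "Opacity of discrete event systems and its applications," *Automatica*, vol. 47, pp. 496–503, 2011.

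[3] S. Zheng, S. Shu, and F. Lin, "Modeling and control of discrete-event systems under joint sensor–actuator cyberattacks," *IEEE Trans. Control Netw. Syst.*, vol. 11, pp. 782–794, 2024.

[4] Y.-C. Wu and S. Lafortune, "Synthesis of insertion functions for enforcement of opacity security properties," *Automatica*, vol. 50, pp. 1336–1348, 2014.

[5] Y. Ji, X. Yin, and S. Lafortune, "Opacity enforcement using nondeterministic publicly known edit functions," *IEEE Trans. Autom. Control*, vol. 64, pp. 4369–4376, 2019.

[6] J. H. Conway, *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.

[7] G. S. Makanin, "The problem of solvability of equations in a free semigroup," *Math. USSR-Sbornik*, vol. 32, 1977.

[8] K. U. Schulz, "Makanin's algorithm for word equations: Two improvements and a generalization," in *Word Equations and Related Topics*, LNCS 572, 1992.

[9] P. Barceló, L. Libkin, and J. Reutter, "Parameterized regular expressions and their languages," arXiv:1107.0577, 2011.

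[10] M. Kunc, "On language inequalities $XK\subseteq LX$," in *Developments in Language Theory*, 2005.

[11] A. Okhotin, "Strict language inequalities and their decision problems," in *Mathematical Foundations of Computer Science*, 2005.

[12] M. H. Albert and J. Lawrence, "A proof of Ehrenfeucht's conjecture," *Theoret. Comput. Sci.*, vol. 41, 1985.

[13] V. S. Guba, "Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems," *Mat. Zametki*, vol. 40, 1986.

[14] L. Lipshitz, "The Diophantine problem for addition and divisibility," *Trans. Amer. Math. Soc.*, vol. 235, 1978.

[15] A. P. Bel'tyukov, "Decidability of the universal theory of natural numbers with addition and divisibility," *J. Soviet Math.*, vol. 14, 1980.

[16] A. Kościelski and L. Pacholski, "Complexity of Makanin's algorithm," *J. ACM*, vol. 43, 1996.

[17] A. Jeż, "Recompression: A simple and powerful technique for word equations," *J. ACM*, vol. 63, 2016.

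[18] M. Lothaire, *Combinatorics on Words*. Addison-Wesley, 1983.

[19] R. J. Parikh, "On context-free languages," *J. ACM*, vol. 13, 1966.

[20] C. C. Chang and H. J. Keisler, *Model Theory*, 3rd ed. North-Holland, 1990.

[21] J. Cocke and M. Minsky, "Universality of tag systems with $P=2$," *J. ACM*, vol. 11, 1964.
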